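# TIME OPTIMAL DAMPING OF LINEAR DELAY SYSTEMS: A UNIVERSAL SYSTEM WITH TWO INCOMMENSURATE LAGS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study linear systems with constant coefficients, finitely many constant lags, and controls in a cube. The problem is to bring a constant initial function to permanent rest in least time. We construct one multi-input system, with integer matrices and lags $\alpha$ and $1$, which has the following property for every irrational $\alpha\in(0,1)$. Each measurable function from $[0,1]$ to $[-1,1]$ is, throughout the transfer, the first component of the unique time optimal control of some constant initial state. Similarly, for each $d$ there is one system whose set of constant states that can be brought to rest in unit time has affine copies of all nonempty compact convex subsets of $R^d$ among its sections. If the lags are commensurate, on the other hand, every constant state that can be brought to rest has a time optimal control which is analytic on an open dense set. Finally, for three explicit algebraic lags, no algorithm can decide from the integer matrices whether a given state can be brought to rest in unit time.

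## §1. Introduction

Halkin [H-1], Levinson [L-2], and Halkin and Hendricks [H-2] showed that piecewise continuous controls suffice for linear ordinary differential systems with analytic data. Banks and Jacobs [B-2] carried this principle over to systems with delays. For analytic coefficients and commensurate discrete lags they proved that the fundamental matrix is piecewise analytic, and they deduced the existence of piecewise continuous optimal controls for targets in $R^n$. For such targets commensurability is only a convenience, since the sums of finitely many positive lags form a locally finite set and the method of steps still applies.

A delay system which reaches the origin need not stay there, however. To bring it to rest one must reach the zero *function*. This is Krasovskii's damping problem [K-2], and targets in function space were taken up soon after [B-2] appeared (see [B-1, B-3, C-1]). We ask how much regularity of optimal controls survives for this target. We find that commensurability becomes the exact dividing line, and that without it no regularity beyond measurability can be guaranteed.

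Section 2 fixes the notation. In section 3 we show that damping can enforce systems of linear inequalities over a rotation of the circle. In section 4 we construct one such system in which finitely many real numbers single out any prescribed measurable function. Our main result, Theorem 5.1, follows in section 5. It gives one system with two lags, valid for every irrational ratio, for which every nonempty weak* closed convex set of functions with values in $[-1,1]^d$ is realized by the first $d$ components of time optimal controls. In particular every such measurable function is part of a unique time optimal control (Corollary 5.1). Every nonempty compact convex set in $R^d$ occurs as a section of the set of states that can be damped in unit time (Corollary 5.2). The system has many inputs and the initial states are specially chosen. We make no claim about single-input systems or generic states.

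In section 6 we prove that commensurate lags always allow a time optimal control which is analytic on an open dense set. This property therefore characterizes commensurate lags (Corollary 6.1). In section 7 we prove that damping in unit time is undecidable for three particular algebraic lags (Theorem 7.1).

The closest earlier work known to us is that of Sussmann [S-5]. For analytic single-input control-affine systems without delay he proved that controls analytic on an open dense set suffice, and section 6 follows his method of local replacement. He also showed that an arbitrary measurable control can be forced by a $C^\infty$ system built for that control. Silin [S-3] obtained time optimal controls of linear systems which are discontinuous on a set of positive measure, using general convex control sets. In those constructions the data range over an infinite dimensional space. Here the system is fixed, the control set is a cube, and only a point of $R^n$ varies. Loss of smoothness in damping problems with quadratic cost, and in boundary value problems with incommensurate shifts, has been studied by Skubachevskii and his school [S-4, A-1].

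For discrete-time linear systems over an unbounded horizon, reachability is undecidable with certain nonconvex control sets, and with convex polytopes it is at least as hard as the positivity problem for linear recurrences [F-1]. Löfberg [L-3] proved that asymptotic stability of linear model predictive control is undecidable. Theorem 7.1 concerns a cube and a fixed finite horizon.

Several ideas in the proofs come from elsewhere. The infima in Lemma 3.2(d) are of the kind that describe pinched invariant graphs over rotations [K-1]. Storing infinite data in a real constant, and reading it with a piecewise linear map, is a device of Siegelmann and Sontag [S-1]. Section 5 uses Rokhlin towers. Section 7 uses the networks of [S-2] and the interval translation map of Boshernitzan and Kornfeld [B-4].

## §2. Notation, Definitions, and General Hypotheses

We consider systems

$$\dot x(t)=\sum_{j=0}^{p}A_jx(t-\theta_j)+Bu(t),\qquad t\ge0, \tag{2.1}$$

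where $x(t)\in R^n$, the matrices are constant, and $0=\theta_0<\theta_1<\dots<\theta_p=\tau$. A *control* is a measurable function $u:[0,\infty)\to[-1,1]^m$. Controls which agree almost everywhere are identified. The initial function is always constant: $x(t)=\xi$ for $-\tau\le t\le0$.

We say that $u$ *damps* $\xi$ *in time* $T$ if $x(t)=0$ for all $t\ge T$. The set of all $\xi$ which can be damped in time $T$ is denoted by $\mathscr D_T$. A control is *time optimal* for $\xi$ if it damps $\xi$ in the least possible time. If $\xi$ can be damped at all, then a time optimal control exists, because the controls form a weak* compact set and weak* convergence of controls implies locally uniform convergence of responses.

The lags are *commensurate* if they are integer multiples of one positive number. Otherwise two positive lags have an irrational ratio. Our main construction has the form

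$$\dot x(t)=A_0x(t)+A_1x(t-\alpha)+A_2x(t-1)+Bu(t),\qquad 0<\alpha<1. \tag{2.2}$$

Let $I=[0,1)$. We write $\{t\}$ for the fractional part of $t$, $t_+$ for $\max(t,0)$, and $\chi_F$ for the characteristic function of $F$. Arguments of functions on $I$ are taken modulo 1 unless the function has been explicitly extended by zero. We put

$$Rf(t)=f(\{t-\alpha\}),\qquad R^+f=\chi_{[\alpha,1)}Rf,\qquad R^-f=\chi_{[0,\alpha)}Rf,\qquad Jf(t)=\int_t^1f(s)\,ds.$$

The *mean* of $f$ is $\int_If$. The set of measurable functions from $I$ to $[-1,1]^d$ is denoted by $\mathscr B_d$.

## §3. Programs and Their Realization by Delay Systems

A *program* consists of unknown measurable functions $f_1,\dots,f_N$ on $I$, bounds $|f_i|\le K_i$ with positive integers $K_i$, and finitely many relations $\ell=0$ or $\ell\ge0$. Each $\ell$ is a rational linear combination of $1$, $f_i$, $Rf_i$ and $Jf_i$. Bounds and relations are required almost everywhere. Since $\alpha$ enters only through $R$, the same program can be read for every $\alpha$.

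**Lemma 3.1.** For each program there are integer matrices $A_0,A_1,A_2,B$, with $N<m<n$, such that the following holds for (2.2) and every $\alpha\in(0,1)$. Call $\xi$ *normalized* if $\xi_m=-1$ and $\xi_i=0$ for $i>m$.

(i) No normalized state can be damped in time less than 1.

(ii) The map $u\to(K_1u_1,\dots,K_Nu_N)|I$ is a bijection from the controls which damp some normalized state in time 1 onto the solutions of the program.

(iii) The normalized state damped in time 1 by such a control is given by $\xi_i=-\int_Iu_i$, $i\le m$.

**Proof.** We first enlarge the program by unknowns which are determined by the old ones. Replace each inequality $\ell\ge0$ by $\ell=K(1+g)$, $|g|\le1$, where $g$ is new and $K$ is an integer bound for $|\ell|$. For each original unknown $f$ introduce $f^\pm=R^\pm f$, with the same bound as $f$, and replace $Rf$ by $f^++f^-$. When all three functions are extended by zero outside $I$, the equations $f^\pm=R^\pm f$ are equivalent to

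$$f^+(t)+f^-(t-1)-f(t-\alpha)=0\quad\text{for almost all real }t. \tag{3.1}$$

Divide each unknown by its bound and call the results $u_1,\dots,u_{m-1}$. Replace the constant $1$ in the relations by $u_m=\chi_I$.

Extend $u$ by zero and put $y(t)=-\int_t^\infty u$. Then $y$ is constant for $t\le0$, vanishes for $t\ge1$, and equals $-Ju$ on $I$. Equation (3.1) is equivalent to

$$y^+(t)+y^-(t-1)-y(t-\alpha)=0,\qquad t\ge0, \tag{3.2}$$

for the three corresponding components of $y$. Indeed, the left side of (3.2) vanishes for $t\ge2$, its derivative is a fixed multiple of the left side of (3.1), and (3.1) is automatic for $t<0$. The remaining relations are homogeneous linear equations in $u(t)$ and $y(t)$, and they hold trivially for $t\ge1$. After clearing denominators, all relations take the form $\Lambda(t)=0$ for almost all $t\ge0$, where

$$\Lambda(t)=Lu(t)+L_0y(t)+L_1y(t-\alpha)+L_2y(t-1)$$

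has integer matrices. The required system has state $x=(y,z,\zeta)$ and equations

$$\dot y(t)=u(t),\qquad \dot z(t)=\Lambda(t),\qquad \dot\zeta(t)=z(t-1). \tag{3.3}$$

A solution of the program gives a control which damps the state in (iii) in time 1, with $z=\zeta=0$ throughout.

Conversely, let $\xi$ be normalized. Since $y_m(0)=-1$ and $|u_m|\le1$, statement (i) holds. If $u$ damps $\xi$ in time 1, then $u_m=1$ on $I$, $u=0$ after time 1, and $y(t)=-\int_t^\infty u$. Since $\zeta=0$ on $[1,\infty)$, we have $z=0$ on $[0,\infty)$, and hence $\Lambda=0$. Thus $u$ comes from a solution of the program. ∎

Suppose that for each irrational $\alpha\in(0,1)$ we are given a collection of $k$-tuples of functions on $I$. We call the collection *pinned* if there is one program with the following property. For each such $\alpha$, each of the given tuples forms the first $k$ components of a solution $f$, and no other solution has the same vector of means as $f$.

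A pinned collection is uniformly bounded almost everywhere. Components may be discarded, and two pinned collections may be joined by taking the disjoint union of their programs.

**Lemma 3.2.** Let a pinned collection be given, and let $g,g_1,\dots,g_r$ be fixed rational linear combinations of $1$ and the components of its tuples. The collection remains pinned if its tuples are extended by a function $h$ formed by any one of the following rules.

(a) $h=g$, $h=Rg$, or $h=Jg$.

(b) $h$ is an arbitrary constant in $[-1,1]$.

(c) $h=\sum_{i\ge0}2^{-i}R^{-i}g$.

(d) $h=\inf_{j\ge0}\lambda^jR^jg$, where $g\ge0$ and $\lambda$ is a fixed positive integer.

(e) $h$ is the bounded solution of $h=\min_i(g_i+c_iRh)$, where the $c_i$ are fixed rationals with $|c_i|\le1/4$.

**Proof.** In each case $h$ is uniformly bounded. The old unknowns are determined by their relations and their means. It therefore suffices to give relations satisfied by $h$ and by no other bounded function $h'$ with the same mean.

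Case (a) is immediate, on adjoining $g$ first. For (b) impose $h'=Rh'$, which forces $h'$ to be constant because $\alpha$ is irrational. For (c) impose $2Rh'=2Rg+h'$. This has only one bounded solution, since $R$ is an isometry.

For (d) impose $h'\le g$ and $h'\le\lambda Rh'$. The function $h$ satisfies these relations. Any solution satisfies $h'\le\lambda^jR^jg$ for all $j$, so $h'\le h$. Equality of the means then gives $h'=h$.

For (e) put $\Psi h'=\min_i(g_i+c_iRh')$. The map $\Psi$ has Lipschitz constant at most $1/4$ in both the supremum norm and the $L^1$ norm, so $h$ exists and is unique. Impose $h'\le g_i+c_iRh'$ for all $i$, that is, $h'\le\Psi h'$. If $h'$ and $h$ have the same mean, then

$$\|\Psi h'-h'\|_1=\int_I(\Psi h'-h')=\int_I(\Psi h'-\Psi h)\le\tfrac14\|h'-h\|_1 .$$

Hence $\|h'-h\|_1\le\|h'-\Psi h'\|_1+\|\Psi h'-\Psi h\|_1\le\frac12\|h'-h\|_1$, and $h'=h$. ∎

Rule (e) with all $c_i=0$ provides minima, and therefore also maxima, positive parts and absolute values.

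## §4. Pinning an Arbitrary Measurable Function

Throughout this section $\alpha$ is irrational. The auxiliary functions below are Borel functions defined at every point of $I$. We begin with a function whose very small values are far apart along each orbit of the rotation. Put

$$F(t)=t+\sum_{i\ge1:\ t+\{i\alpha\}\ge1}2^{-i},\qquad r=\inf_{j\ge1}2^jR^jF,\qquad q=F+(1-r)_+ . \tag{4.1}$$

The identity function on $I$ is $1-J1$, and

$$F(t)=3t+\sum_{i\ge1}2^{-i}\{i\alpha\}-\sum_{i\ge0}2^{-i}\{t+i\alpha\}.$$

The middle term is a constant in $[0,1]$. Thus $q$ is obtained by the rules of Lemma 3.2.

**Lemma 4.1.** For all $t\in I$ and $j\ge1$,

$$q(t)\ge t,\qquad q(t+j\alpha)+2^jq(t)\ge1. \tag{4.2}$$

Moreover, there are positive integers $N_k$, with $N_{k+1}-N_k\ge k+1$, such that every point of $I$ is a limit point of the sequence $\{2N_k\alpha\}$ and each set

$$S_k=\{s\in I\mid 1\le8^{2N_k+2}q(s)\le1+1/k\}$$

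has positive measure.

**Proof.** We have $q(t)\ge F(t)\ge t$ and $q(t+j\alpha)\ge1-r(t+j\alpha)\ge1-2^jF(t)$. This gives (4.2).

Let $Q$ be a large denominator of a continued fraction convergent of $\alpha$. By the best approximation property, the distance from $j\alpha$ to the integers exceeds $1/(2Q)$ for $1\le j<Q$. Let $0\le t\le1/(2Q)$. Then $t<\{j\alpha\}<1-t$ for these $j$, and so $F(t)\le t+2^{1-Q}$.

Put $t_j=\{t-j\alpha\}$. If $1\le j<Q$, then $t_j+\{j\alpha\}=t+1\ge1$, so $F(t_j)\ge2^{-j}$ by (4.1). If $j\ge Q$, then $F(t_j)\ge t_j\ge2^{-j}$ unless $t$ lies in a certain arc of length $2^{-j}$. Therefore, for all $t\in[0,1/(2Q)]$ outside a set of measure at most $2^{1-Q}$, we have $r(t)\ge1$ and

$$t\le q(t)\le t+2^{1-Q}. \tag{4.3}$$

Let $Q/16\le N\le Q/8$. For large $Q$, the interval of length $2^{2-Q}$ with left end point $8^{-2N-2}$ lies in $[0,1/(2Q)]$. By (4.3), on a subset of it of positive measure,

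$$1\le8^{2N+2}q\le1+2^{6N+6}\,2^{3-Q}\le1+2^{9-Q/4}.$$

As $Q\to\infty$, the points $2N\alpha$ with $Q/16\le N\le Q/8$ become arbitrarily dense in the circle. We may thus choose the $N_k$ successively, with $\{2N_k\alpha\}$ within $1/k$ of the $k$th term of a fixed dense sequence. ∎

Let $\Delta(s)=2\min(s,1-s)$ be the tent map of $[0,1]$. Given constants $a,b\in[0,1]$, put

$$\eta_i=\Delta^i(a)+2\,(1-\Delta^i(b)),\qquad i\ge0 .$$

Let $M,X,Y$ be the bounded solutions of

$$\begin{aligned}
M&=(1-2q)_++\min\big(\tfrac18RM,\ q\big),\\
X&=(a-2q)_++\min\big(\tfrac14RX,\ \tfrac14(RM-RX),\ q\big),\\
Y&=(b-2q)_++\min\big(\tfrac14RY,\ \tfrac14(RM-RY),\ q\big).
\end{aligned} \tag{4.4}$$

The first contraction preserves the inequalities $0\le M\le1$. Given $M$, the other two preserve $0\le X\le M$ and $0\le Y\le M$. Hence the solutions satisfy these inequalities. Finally, put

$$\begin{aligned}
E&=64\inf_{j\ge0}8^jR^jq, &\qquad P&=E+|E-M|+X+2(M-Y),\\
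H&=\inf_{j\ge0}8^jR^jP, & G&=H-1+2|E-1|.
\end{aligned} \tag{4.5}$$

By Lemma 3.2, the collection of all functions $G$, for $a,b\in[0,1]$, is pinned. Since $P\ge E$ and $8^jR^jE\ge E$, we have $H\ge E$, and therefore

$$G\ge|E-1|. \tag{4.6}$$

These formulas have the following meaning. Follow an orbit from a point where $q$ is very small. The values of $M,X,Y$ shrink, while the ratios $X/M$ and $Y/M$ follow the tent map orbits of $a$ and $b$. Meanwhile $E$ grows. If $E$ meets $M$ after $i$ steps, the number $\eta_i$ is copied into $H$ at a small scale, and after $i$ more steps it has been amplified to unit scale. Thus $G$ dips to about $\eta_i$ on a small set near $2i\alpha$. The next lemma makes this precise.

**Lemma 4.2.** Let $s\in I$, $\epsilon=q(s)$, and $j\ge0$ satisfy $8^j\epsilon\le1/32$. Put $t=\{s+j\alpha\}$ and $\nu_i=8^{j-2i}M(s)$. Then $E(t)=8^{j+2}\epsilon$ and $1-2\epsilon\le M(s)\le1$. There are numbers $\tilde\eta_i\ge0$, with $|\tilde\eta_i-\eta_i|\le12\cdot2^i\epsilon$, such that

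$$G(t)\le\min_{0\le i\le j}\Big[E(t)-1+2|E(t)-1|+|E(t)-\nu_i|+\nu_i\tilde\eta_i\Big], \tag{4.7}$$

and equality holds if $G(t)<1$.

**Proof.** In this proof a subscript $i$ on a function denotes its value at $s+i\alpha$. By (4.2),

$$q_i\ge1-2^i\epsilon\ge\tfrac12\quad(1\le i\le j),\qquad 8^lq_{-l}\ge4^l(1-\epsilon)\ge2\quad(l\ge1). \tag{4.8}$$

For $0\le i\le j$, the infimum defining $E_i$ is therefore attained at the term $8^iq_0$. So $E_i=8^{i+2}\epsilon$. Also $8^lP_{-l}\ge8^lE_{-l}\ge128$ for $l\ge1$.

From (4.4) we obtain $1-2\epsilon\le M_0\le1$ and

$$aM_0-2\epsilon\le a-2\epsilon\le X_0\le a(1-2\epsilon)+\epsilon\le aM_0+\epsilon .$$

Since $M_0\ge1/2$, this gives $|X_0/M_0-a|\le4\epsilon$. Likewise $|Y_0/M_0-b|\le4\epsilon$.

For $1\le i\le j$, the positive parts in (4.4) vanish by (4.8). The entry $q_i$ does not affect the minima, since the minimum of the other entries is at most $1/8$. Hence

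$$M_i=M_{i-1}/8,\qquad X_i/M_i=\Delta(X_{i-1}/M_{i-1}),\qquad Y_i/M_i=\Delta(Y_{i-1}/M_{i-1}).$$

Put $\tilde\eta_i=(X_i+2(M_i-Y_i))/M_i\ge0$. The stated error bound follows because $\Delta$ has Lipschitz constant 2.

Now $H(t)=\inf_{i\le j}8^{j-i}P_i$. The terms with $i<0$ are at least 128. For $0\le i\le j$,

$$8^{j-i}P_i=E(t)+|E(t)-\nu_i|+\nu_i\tilde\eta_i .$$

This proves (4.7) and the assertion about equality. ∎

**Lemma 4.3.** Let $W$ be a function on the circle with values in $[0,1/4]$ and Lipschitz constant at most 1. Then $a$ and $b$ can be chosen so that $W\le G$ everywhere, and so that every continuous function $V$ on $I$ with $V\le G$ almost everywhere satisfies $V\le W$.

**Proof.** We first choose $a$ and $b$ so that

$$\eta_i\ge W(2i\alpha)+\tfrac12\,32^{-i}\quad(i\ge0),\qquad \eta_{N_k}-W(2N_k\alpha)\to0. \tag{4.9}$$

Put $d_k=N_{k+1}-N_k$. The map $\Delta$ carries each closed half of $[0,1]$ onto $[0,1]$. By compactness there is a $b$ whose $i$th iterate lies in $[1/2,1]$ when $i$ is one of the $N_k$, and in $[0,1/2]$ otherwise. Then $\Delta^{N_{k+1}}(b)=2^{d_k}(1-\Delta^{N_k}(b))$, and so $\Delta^{N_k}(b)\to1$.

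Next put $v_k=W(2N_k\alpha)+32^{-N_k}$. Choose a closed dyadic interval $I_k$ of length $2^{-d_k}$ inside $[v_k,v_k+2^{1-d_k}]\subset[0,1]$. Since $\Delta^{d_k}(I_k)=[0,1]$, compactness gives an $a$ with $\Delta^{N_k}(a)\in I_k$ for all $k$. This yields both assertions of (4.9) at the indices $N_k$. At all other indices $\eta_i\ge1$, which is enough.

We now prove that $G(t)\ge W(t)$. We may assume $G(t)<1/4$. By (4.6), $E(t)<2$. So for some $j\ge0$ the point $s=\{t-j\alpha\}$ satisfies the hypothesis of Lemma 4.2. Equality holds in (4.7), and the triangle inequality gives, for some $i$,

$$G(t)\ge|\nu_i-1|+\nu_i\tilde\eta_i\ge\min(1,\tilde\eta_i).$$

In particular $G(t)\ge\tilde\eta_i$ and $|\nu_i-1|<1/4$. Since $1/2\le M(s)\le1$, the latter inequality forces $j=2i$. Thus $\epsilon\le64^{-i}/32$. Since $s\le\epsilon$ by (4.2), we have $W(t)\le W(2i\alpha)+\epsilon$. Consequently

$$G(t)-W(t)\ge\eta_i-W(2i\alpha)-13\cdot2^i\epsilon\ge\big(\tfrac12-\tfrac{13}{32}\big)32^{-i}>0 .$$

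Finally, let $V$ be continuous with $V\le G$ almost everywhere. Since $S_k$ has positive measure, there is an $s_k\in S_k$ such that $V(t_k)\le G(t_k)$ at $t_k=\{s_k+2N_k\alpha\}$. Apply (4.7) with $j=2N_k$ and $i=N_k$. As $k\to\infty$ we have $s_k\to0$, $E(t_k)\to1$, $\nu_i\to1$, and $\tilde\eta_i-\eta_i\to0$. Hence

$$V(t_k)\le\eta_{N_k}+o(1)=W(t_k)+o(1).$$

The $t_k$ accumulate at every point of $(0,1)$, so $V\le W$. ∎

**Theorem 4.1.** The collection $\mathscr B_1$ of all measurable functions from $I$ to $[-1,1]$ is pinned.

**Proof.** Given $w\in\mathscr B_1$, let $\bar w$ be its mean and put

$$W=\tfrac18+\tfrac1{16}J(w-\bar w).$$

This function has equal values at 0 and 1 and satisfies the hypotheses of Lemma 4.3. Choose $G$ as in that lemma. Take a program which pins the pairs $(G,\bar w)$, and adjoin unknowns $v,V$, both bounded by 1, with the relations

$$V=\tfrac18+\tfrac1{16}J(v-\bar w),\qquad V\le G .$$

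The resulting program depends neither on $w$ nor on $\alpha$. It has a solution with $(v,V)=(w,W)$. Any solution with the same vector of means has the same $G$ and $\bar w$. Lemma 4.3 gives $V\le W$, and equality of the means gives $V=W$. Differentiating, we find $v=w$. ∎

## §5. The Universal System

Theorem 4.1 allows us to pin the characteristic function of any measurable set. We use this freedom to test infinitely many linear inequalities at once.

**Theorem 5.1.** For each $d\ge1$ there are integer matrices $A_0,A_1,A_2,B$, depending only on $d$, for which (2.2) has the following property. Let $\alpha\in(0,1)$ be irrational, and let $\mathscr C\subset\mathscr B_d$ be nonempty, convex and weak* closed. Then there is an affine subspace $\Xi\subset R^n$ such that:

(i) no point of $\Xi$ can be damped in time less than 1;

(ii) the map $u\to(u_1,\dots,u_d)|I$ is a bijection from the controls which damp some point of $\Xi$ in time 1 onto $\mathscr C$;

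(iii) each such control damps exactly one point $\xi\in\Xi$ in time 1, and $\xi_i=-\int_Iu_i$ for $i\le d$.

**Proof.** *The tests.* By a *test* we mean a functional

$$\ell(w)=\sum_{l=1}^Lb_l\cdot Jw(\{j_l\alpha\}),\qquad j_1\ge1,\quad j_{l+1}>j_l+L,$$

where the $j_l$ are integers and each $b_l$ is plus or minus a coordinate vector of $R^d$.

Each $w\in\mathscr B_d\setminus\mathscr C$ is strictly separated from $\mathscr C$ by a test. To see this, separate it by an $L^1$ function. Approximate that function by a rational combination of coordinate vectors multiplied by functions $\chi_{[t,1)}$, $0<t<1$. After multiplication by a positive integer, the separating functional has the form $\sum_{l=1}^Lb_l\cdot Jw(t_l)$, with repetitions allowed. For every $w\in\mathscr B_d$ the components of $Jw$ have Lipschitz constant at most 1. Since every tail of the sequence $\{j\alpha\}$ is dense, we may replace the $t_l$ by nearby points $\{j_l\alpha\}$ with the required spacing.

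List the tests as $\ell_1,\ell_2,\dots$, with each occurring infinitely often. Put $h_k=\sup_{\mathscr C}\ell_k$. Then

$$\mathscr C=\{w\in\mathscr B_d\mid \ell_k(w)\le h_k+2/k\ \text{ for all }k\}. \tag{5.1}$$

*The towers.* Let $L_k$ be the number of terms of $\ell_k$, and let $n_k$ be its last index $j_{L_k}$ increased by $L_k$. Choose $0<\epsilon_k\le1/(kL_k)$ so small that the arcs $[0,\epsilon_k)+j\alpha$, $0\le j\le n_k$, are disjoint. Let the $\epsilon_k$ decrease so rapidly that

$$(n_k+1)\sum_{k'>k}(n_{k'}+1)\epsilon_{k'}<\epsilon_k .$$

Let $U_k$ be the set of $s\in[0,\epsilon_k)$ such that none of the points $s+j\alpha$, $0\le j\le n_k$, lies in an arc belonging to an index $k'>k$. Then $U_k$ has positive measure. The *levels* $U_k+j\alpha$, for $k\ge1$ and $0\le j\le n_k$, are pairwise disjoint. For $s\in U_k$ and these $j$ we have $\{s+j\alpha\}=s+\{j\alpha\}$.

*The program.* Introduce unknowns $w_1,\dots,w_d,\rho,\sigma$, all bounded by 1. On the $k$th tower, using the data $L,j_l,b_l$ of $\ell_k$, require:

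- $\rho=b_l\cdot Jw$ on level $j_l$;
- $2\rho=R\rho$ on levels $j_l+1,\dots,j_l+L$;
- $\sigma=R\sigma+\rho$ on the levels $j_l+L$;
- $\sigma=R\sigma$ on all other levels with $j\ge1$.

Require $\rho=0$ wherever no equation for $\rho$ has been assigned, and similarly for $\sigma$. Finally require $\sigma\le h$, where $h=2^{-L_k}(h_k+1/k)$ on level $n_k$ of the $k$th tower and $h=1$ elsewhere. Since $|h_k|\le L_k$, we have $|h|\le1$.

Only $2d+5$ different equations occur here, each imposed on a Borel set. Imposing one of them, say $g=0$, on a set $Z$ is the same as imposing $|g|\le3(1-\chi_Z)$ everywhere, because $|g|\le3$ in any case. Pin these $2d+5$ characteristic functions and $h$ by copies of the program of Theorem 4.1. The combined program depends only on $d$. We prescribe the means of all unknowns in the pinning programs, and leave the means of $w,\rho,\sigma$ free.

For each $w\in\mathscr B_d$, the equations determine $\rho$ and $\sigma$ uniquely, level by level. They satisfy the bounds, since $L2^{-L}\le1$. For almost all $s\in U_k$,

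$$2^{L_k}\sigma(s+n_k\alpha)=\sum_lb_l\cdot Jw(s+\{j_l\alpha\}),$$

and this differs from $\ell_k(w)$ by at most $L_k\epsilon_k\le1/k$. Therefore $w\in\mathscr C$ implies $\sigma\le h$. Conversely, $\sigma\le h$ implies $w\in\mathscr C$ by (5.1), since each $U_k$ has positive measure. Thus the solutions with the prescribed means correspond bijectively to $\mathscr C$.

Apply Lemma 3.1 with $w_1,\dots,w_d$ listed first. Let $\Xi$ consist of the normalized states whose coordinates express the prescribed means through Lemma 3.1(iii). The three assertions follow. ∎

**Corollary 5.1.** For the system of Theorem 5.1, every irrational $\alpha\in(0,1)$, and every $w\in\mathscr B_d$, there is a constant initial state whose least damping time is 1, whose time optimal control $u$ is unique, and for which $(u_1,\dots,u_d)=w$ almost everywhere on $[0,1]$.

**Proof.** Take $\mathscr C=\{w\}$. ∎

**Corollary 5.2.** For the same system, every irrational $\alpha\in(0,1)$, and every nonempty compact convex set $K\subset R^d$, there is an affine subspace $\Xi$ such that projection on the first $d$ coordinates maps $\mathscr D_1\cap\Xi$ bijectively onto $K$.

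**Proof.** Let $\mathscr C$ consist of the constant functions with values in $-K$. By (ii) and (iii) the projection is onto $K$. The first $d$ coordinates of $\xi\in\mathscr D_1\cap\Xi$ determine the element of $\mathscr C$, hence the control, and hence $\xi$. ∎

**Remark 5.1.** Convex sets with universal sections were constructed directly by Grząślewicz [G-1]. Corollary 5.2 shows that they arise from linear systems with integer matrices.

**Remark 5.2.** The fundamental matrix of (3.3) is piecewise polynomial, of degree at most 2, with finitely many pieces. It thus has all the regularity used in [B-2]. The behavior in Corollary 5.1 comes from the target in function space.

## §6. Regularity Results for Commensurate Lags

We first treat an ordinary differential system with a polyhedral constraint on state and control together.

**Lemma 6.1.** Let $\mathscr P$ be a compact convex polytope. Let $(z,v)$ be a solution of a constant coefficient system $\dot z=\hat Az+\hat Bv$ on an interval, with $(z,v)\in\mathscr P$ almost everywhere. Then on some nondegenerate subinterval $[a,b]$ there is an analytic solution, with values in $\mathscr P$, which has the same states $z(a)$ and $z(b)$.

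**Proof.** Pass to a subinterval and to a polytope contained in $\mathscr P$ which still contains $(z,v)$ almost everywhere there. Choose them so that the dimension of the polytope is least, and again call it $\mathscr P$. Then:

(∗) an affine function which vanishes along $(z,v)$ almost everywhere on a subinterval vanishes on $\mathscr P$.

Describe $\mathscr P$ by finitely many affine inequalities $g_\nu(\zeta,v)\ge0$. Let $Z$ be its projection on the state space, and let $\mathscr P(\zeta)$ be the fiber over $\zeta$. Each vertex of a fiber solves a nonsingular square subsystem of the equations $g_\nu=0$. It is therefore the value at $\zeta$ of one of finitely many affine maps $V$.

Consider the affine functions $\zeta\to g_\nu(\zeta,V(\zeta))$. By (∗), those which are not identically zero on $Z$ vanish along $z$ only on closed nowhere dense sets. Choose an interior time $a$ outside these sets. All the functions then have constant sign, or vanish identically, on a convex neighborhood $O$ of $z(a)$ which is open in the affine hull of $Z$. Thus $O\subset Z$, and for certain of the maps $V$,

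$$\mathscr P(\zeta)=\operatorname{co}\{V_1(\zeta),\dots,V_r(\zeta)\},\qquad\zeta\in O .$$

Put $f_i(\zeta)=\hat A\zeta+\hat BV_i(\zeta)$. Since $\dot z$ is parallel to the affine hull of $Z$, property (∗) shows that the $f_i$ are tangent to that hull. For $b$ close to $a$, the solutions in $\mathscr P$ on $[a,b]$ which start at $z(a)$ therefore stay over $O$. By measurable selection, they are precisely those given by

$$\dot{\tilde z}=\sum_i\tilde\lambda_if_i(\tilde z),\qquad \tilde v=\sum_i\tilde\lambda_iV_i(\tilde z), \tag{6.1}$$

with $\tilde\lambda$ measurable and taking values in the unit simplex. Let $\lambda$ correspond to $(z,v)$.

The set $\mathscr R$ of their end points is convex. The end points of the analytic solutions also form a convex set. This set is dense in $\mathscr R$, because $\tilde\lambda$ can be approximated in $L^1$ by polynomials with values in the simplex. It consequently contains the relative interior of $\mathscr R$. It remains to show that $z(b)$ lies in that relative interior.

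Suppose not. Then some linear functional $\psi_b$ is nonconstant on $\mathscr R$ and is maximized at $z(b)$. Let $\psi$ solve

$$\dot\psi=-\psi\sum_i\lambda_iDf_i,\qquad\psi(b)=\psi_b .$$

By the maximum principle [L-1] for (6.1), for almost all $t$ the vector $\lambda(t)$ is supported on the indices which maximize $\psi(t)f_i(z(t))$.

We claim that all indices are maximizing at every time. Otherwise the maximizing indices at some time $t_0$ form a proper subset $\Sigma$. The average $\bar v$ of the points $V_i(z(t_0))$, $i\in\Sigma$, then maximizes a nonconstant linear function on the fiber. So $(z(t_0),\bar v)$ is a relative boundary point of $\mathscr P$, and some $g_\nu$ which is not identically zero on $\mathscr P$ vanishes there. For $i\in\Sigma$, the function $g_\nu(\zeta,V_i(\zeta))$ vanishes at $z(t_0)$ and hence throughout $O$. Near $t_0$ all maximizing indices belong to $\Sigma$. Thus $g_\nu(z,v)=0$ almost everywhere near $t_0$, contrary to (∗).

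So $\psi(t)\hat B$ is constant on $\mathscr P(z(t))$. Given $\zeta\in O$, write $z(t)=\kappa\zeta+(1-\kappa)\zeta'$ with $\zeta'\in O$ and $0<\kappa<1$. Since $\kappa\mathscr P(\zeta)+(1-\kappa)\mathscr P(\zeta')\subset\mathscr P(z(t))$, the functional $\psi(t)\hat B$ is constant on $\mathscr P(\zeta)$ as well. Thus $\psi(t)f_i(\zeta)$ is independent of $i$. For any solution of (6.1) it follows that

$$\frac d{dt}\big[\psi(\tilde z-z)\big]=\dot\psi(\tilde z-z)+\psi\sum_i\lambda_i\big(f_i(\tilde z)-f_i(z)\big)=0 .$$

Hence $\psi_b$ is constant on $\mathscr R$, a contradiction. ∎

**Theorem 6.1.** Let the lags in (2.1) be commensurate. If $\xi$ can be damped in time $T$, then it can be damped in time $T$ by a control which is analytic on an open dense subset of $[0,\infty)$.

**Proof.** Let the lags be multiples of $\delta$. Let $u$ damp $\xi$ in time $T$, with $u=0$ after $T+\tau$, and choose an integer $k$ with $k\delta>T+\tau$. We use the familiar stacking of intervals [G-2]. For $0\le s\le\delta$ put

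$$z(s)=\big(x(s+i\delta)\big)_{-\tau/\delta\le i\le k},\qquad v(s)=\big(u(s+i\delta)\big)_{0\le i\le k}.$$

This pair solves an ordinary linear system with constant coefficients. Impose the following conditions: $v$ lies in its cube; the blocks of $z$ with $i<0$ equal $\xi$; the blocks with $s+i\delta\ge T$ vanish; and $z$ lies in a fixed cube containing the given trajectory. On each side of the residue of $T$ modulo $\delta$, these conditions define a fixed polytope.

Take a maximal family of closed intervals with disjoint interiors, each lying on one side, on which the replacement of Lemma 6.1 is possible. By that lemma, the union of their interiors is dense in $[0,\delta]$. Make all the replacements. The change in $\hat Az+\hat Bv$ is bounded and has integral zero over each interval of the family. Hence the new pair solves the same system and has the same $z(0)$ and $z(\delta)$. Unstacking it, and continuing by zero, gives the required control. ∎

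**Corollary 6.1.** For given positive lags $\theta_1,\dots,\theta_p$, the following are equivalent.

(i) The lags are commensurate.

(ii) For every system (2.1) with these lags, each $\xi$ which can be damped has a time optimal control that is analytic on an open dense set.

(iii) For every such system, each $\xi\ne0$ with finite least damping time $T$ has a time optimal control that is continuous at some point of $(0,T)$.

**Proof.** Theorem 6.1 shows that (i) implies (ii), and (ii) clearly implies (iii). If (i) fails, choose two lags with irrational ratio and set the matrices of the other positive lags equal to zero. After a change of the time unit we may use the system of Theorem 5.1 with $d=1$. Apply Corollary 5.1 to $w=2\chi_Z-1$, where both $Z$ and its complement meet every subinterval of $I$ in a set of positive measure. No function equal to $w$ almost everywhere has a point of continuity in $(0,1)$. So (iii) fails. ∎

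## §7. An Undecidability Result

The initial states in section 5 carry infinitely much information. We now show that a third lag permits complicated behavior even with finitely described data. We use two known results.

(A) (See [B-4], and [B-5, Corollary 5 and the discussion of equation (2)].) Let $\alpha$ be the root of $s^3-s^2-3s+1$ in $(1/4,1/3)$, and put $\beta=\alpha^2$. Define $S:I\to I$ by $S(t)=t+\alpha$ for $t<1-\alpha$ and $S(t)=\{t+\beta\}$ otherwise. Then the sets $\Omega_j=S^j(I)$, $j\ge0$, are strictly decreasing.

Each $\Omega_j$ is a finite union of half-open intervals. Hence each $D_j=\Omega_j\setminus\Omega_{j+1}$ has positive measure. We put $\Omega_\infty=\bigcap_j\Omega_j$.

(B) (See [S-2].) Let $\operatorname{sat}(s)=\min(s,1)-\min(s,0)$, applied to vectors componentwise. There is a map $f(x)=\operatorname{sat}(\Gamma x+\gamma)$ of some cube $[0,1]^k$, with $\Gamma$ and $\gamma$ rational, for which the following is undecidable: given a rational point $x$ of the cube, is the first coordinate of $f^j(x)$ zero for all $j\ge0$?

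In this section $\alpha$ and $\beta$ are the numbers in (A). Programs may use the operators $R_\theta^\pm$ and $R_\theta=R_\theta^++R_\theta^-$ for $\theta=\alpha,\beta$, but not $J$. In addition, one designated unknown is required to have mean zero.

**Lemma 7.1.** From such a program one can compute a system (2.1), with integer matrices and lags $\beta,\alpha,1$, in which the first coordinate vector can be damped in time 1 if and only if the program has a solution. The dimensions of the system depend only on the form of the program and not on its coefficients.

**Proof.** Proceed as in Lemma 3.1, with $\theta$ in place of $\alpha$ in (3.1) and (3.2). By duplicating unknowns, arrange that each occurs in at most one triple (3.1), and that $u_m$ and the designated unknown occur in none. For each unknown other than these two, replace $\dot y_i=u_i$ by

$$\dot y_i=u_i-64e_i,\qquad \dot e_i=\tilde u_i,$$

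where $e_i$ is a new state and $\tilde u_i$ is a new control. Include in $\Lambda$ the equations (3.2) for both $y$ and $e$. Start from $y_m=-1$ with all other coordinates zero.

If this state is damped in time 1, then $\Lambda=0$, $u_m=\chi_I$, and the designated unknown has mean zero. The functions $u_i=\dot y_i+64e_i$ vanish after time 1 and satisfy (3.1). So the program has a solution.

Conversely, suppose a solution is given. For each triple $(u_i,R_\theta^+u_i,R_\theta^-u_i)$, let $e_i$ be the sum of symmetric tent functions on $[0,1-\theta]$ and $[1-\theta,1]$, chosen so that $64e_i$ and $u_i$ have equal integrals over each of these intervals. Use $R^\pm_\theta e_i$ for the other two members of the triple. For the remaining $e_i$ use a single tent on $[0,1]$. A tent on an interval of length $l$ then has slope at most $1/(16l)$, which is less than 1 because $l\ge\beta>1/16$. The resulting controls damp the state in time 1.

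Since the cube is symmetric, the negative of this state can be damped in the same time. It remains only to reorder the coordinates. ∎

**Theorem 7.1.** Let the lags be $\alpha^2,\alpha,1$, with $\alpha$ as in (A). There are dimensions $n,m$ for which no algorithm can decide, given integer matrices $A_0,\dots,A_3,B$, whether the first coordinate vector can be damped in time 1.

**Proof.** *A monotone form of the map in* (B). In variables $(X,Y,e)\in R^k\times R^k\times R$, write the $i$th component of $\Gamma(X-Y)+\gamma e$ as $P_i-Q_i$, where $P_i$ and $Q_i$ are linear forms with nonnegative rational coefficients. Define $\Phi(X,Y,e)=(X',Y',e')$ by

$$X_i'=\kappa\min(P_i,Q_i+e),\qquad Y_i'=\kappa\min(P_i,Q_i),\qquad e'=\kappa e .$$

For $e>0$ we have $(X'-Y')/e'=f((X-Y)/e)$. We may write

$$\Phi_i(v)=\min\{a_l\cdot v\mid i(l)=i\}$$

with finitely many nonnegative rational vectors $a_l$. Fix a rational $\kappa>0$ so small that the sum of all entries of all the $a_l$ is at most $1/4$.

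Given a rational $x\in[0,1]^k$, put $c=(x+\mathbf 1,\mathbf 1,1)$ and $c^j=\Phi^j(c)$. The entries of $c$ lie in $[1,2]$, so $c^1\le c$. Since $\Phi$ is monotone and $\|c^{j+1}\|_\infty\le\|c^j\|_\infty/4$, the vectors $c^j$ decrease to zero. The question in (B) is whether the coordinates $X_1$ and $Y_1$ of $c^j$ agree for all $j$.

*The primal relations.* Consider bounded vector functions $v$ on $I$ such that

$$v\le c,\qquad v_{i(l)}\circ S\le a_l\cdot v\quad\text{for all }l. \tag{7.1}$$

Let $v^*=c^j$ on $D_j$ and $v^*=0$ on $\Omega_\infty$. Since $S(\Omega_j)=\Omega_{j+1}$, the function $v^*$ satisfies (7.1). By induction, every solution satisfies $v\le c^j$ almost everywhere on $\Omega_j$. Hence $v\le v^*$.

*The dual relations.* Let $\mathscr Lg(t)=\sum_{S(s)=t}g(s)$, so that $\int h\,\mathscr Lg=\int(h\circ S)\,g$. Consider functions $\lambda_i,\mu_l$ with values in $[0,2]$ such that

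$$\lambda_i+\mathscr L\Big(\sum_{i(l)=i}\mu_l\Big)=1+\sum_l(a_l)_i\,\mu_l\quad\text{for all }i. \tag{7.2}$$

Multiply (7.2) by $v_i$, sum and integrate. For any solutions of (7.1) and (7.2) we obtain

$$\int_I\sum_iv_i=\int_I\lambda\cdot v+\sum_l\int_I\mu_l\,\big(v_{i(l)}\circ S-a_l\cdot v\big)\le\int_I\lambda\cdot c . \tag{7.3}$$

We impose the further condition

$$\int_I\Big(\sum_iv_i-\lambda\cdot c\Big)=0 . \tag{7.4}$$

Applying (7.3) to $v^*$, and using $v\le v^*$, we see that (7.1), (7.2) and (7.4) force $v=v^*$.

These three conditions do have a solution. Choose a measurable right inverse $\pi:\Omega_1\to I$ of $S$ with $\pi(D_{j+1})\subset D_j$ and $\pi(\Omega_\infty)\subset\Omega_\infty$. This is possible because each point has at most two preimages. Then $v^*\circ S=\Phi(v^*)$ on $\pi(\Omega_1)$. For each $i$, partition $\pi(\Omega_1)$ into measurable sets $Z_l$, with $i(l)=i$, such that $v_i^*\circ S=a_l\cdot v^*$ on $Z_l$. By contraction, the equations

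$$g_i=1+\sum_l(a_l)_i\,\chi_{Z_l}\,(g_{i(l)}\circ S)$$

have a solution with $1\le g_i\le4/3$. Put $\lambda_i=\chi_{D_0}g_i$ and $\mu_l=\chi_{Z_l}(g_{i(l)}\circ S)$. Both sides of (7.2) then equal $g_i$, and equality holds in (7.3) for $v=v^*$.

*The reduction.* Add the relation that the components $X_1$ and $Y_1$ of $v$ agree almost everywhere. Each $D_j$ has positive measure. Hence the resulting conditions are solvable exactly when the answer to the question in (B) is yes.

It remains to check that they form a program. The function $\chi=\chi_{[0,1-\alpha)}$ is determined by $R_\alpha\chi=R_\alpha^+1$, and

$$g\circ S=\chi R_\alpha^{-1}g+(1-\chi)R_\beta^{-1}g,\qquad \mathscr Lg=R_\alpha(\chi g)+R_\beta((1-\chi)g).$$

An inverse rotation $h=R_\theta^{-1}g$ is expressed by $R_\theta h=g$. If $|g|\le K$, the product $h=\chi g$ is expressed by $|h|\le K\chi$ and $|h-g|\le K(1-\chi)$. The integrand of (7.4) is the designated unknown. All unknowns have fixed bounds, and only the rational coefficients coming from $c$ depend on $x$. Lemma 7.1 completes the proof. ∎

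**Remark 7.1.** We do not know whether two algebraic lags suffice in Theorem 7.1, or whether the open dense set in Theorem 6.1 can always be chosen to have full measure.
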